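\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Et}{\widetilde{\mathbb E}}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\cM}{\mathcal M}
\newcommand{\that}{\widehat\theta}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\arccot}{arccot}
\DeclareMathOperator{\diver}{div}

\title{Minimax Quantile Bounds via Lipschitz Reference Channels}
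\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We strengthen Esposito's Neyman--Pearson metaconverse for minimax quantiles.
That bound compares the model with a reference law under which the observation
is independent of the parameter. We replace independence by a pairwise
condition. If the observation depends on a Gaussian component of the prior
through a channel that is $\kappa$-Lipschitz in R\'enyi divergence, then the
success probability of every estimator is at most the small-ball probability
of the prior at a radius enlarged by the factor $1+C\kappa$. The constant $C$
is universal, while the norm, the dimension and the rest of the prior are
arbitrary. The linear dependence on $\kappa$ is optimal, and $\kappa=0$ gives
back the original metaconverse.

For Lipschitz models on $\R^d$ that admit a subgaussian estimator, the new
bound determines the minimax quantile in every norm and at every confidence
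level, up to dimension-free factors. We also prove that no choice of prior or
product reference can do this. In a Gaussian location model, there is a loss
threshold at which our bound on the success probability is $e^{-\sqrt d}$,
whereas the fully optimised original bound tends to one. The two lower bounds
on the quantile differ there by a factor of order $\log d$.
\end{abstract}

\section{Introduction}

Consider estimating a parameter $\theta\in\Theta$ from an observation $X$ under
a loss $\ell$. The minimax quantile $\cM(\delta)$ of Ma et al.\ \cite{MVS} is
the least loss that can be guaranteed with probability $1-\delta$, whatever the
parameter. To bound it from below, one bounds from above the probability of the
success event $\{\ell(\that(X),W)<\rho\}$, where $W$ is drawn from an auxiliary
prior $P_W$. Esposito \cite[Theorem~3.1]{Esposito} proved that
\begin{equation}\label{eq:old}
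P_{WX}\{\ell(\that(X),W)<\rho\}
\le \inf_{Q_X}\beta_\circ(P_{WX},P_WQ_X)^{-1}\bigl(L_W(\rho)\bigr).
\end{equation}
Here $\beta_\circ^{-1}$ is the inverse Neyman--Pearson function and $L_W(\rho)$
is the largest prior mass of a loss ball. The methods of Fano and Le Cam, and
the converses based on $f$-informativity, Sibson information, Maximal Leakage
and Amemiya norms, are all relaxations of \eqref{eq:old}.

The reference law in \eqref{eq:old} is a product because, under independence,
the success probability is plainly at most $L_W(\rho)$. This choice has a cost.
Everything that the data reveal is charged to the Neyman--Pearson term, which
does not see the loss. Information about coordinates that hardly affect the
loss is therefore as expensive as information about those that dominate it.

We show that the small-ball function also controls success under references
that are far from independent. Write the reference parameter as $W=V+AZ$, where
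$Z$ is a standard Gaussian vector, $A$ is linear and $V$ is arbitrary. Let $X$
depend on $Z$ through a channel whose R\'enyi divergences are at most those of
$z\mapsto\mathcal N(\kappa z,I)$, and let $V$ be independent of $(Z,X)$. We
prove that, for every norm and every estimator,
\begin{equation}\label{eq:intro}
Q_{WX}\{\|\that(X)-W\|\le r\}\le\sup_\vartheta Q_W\{\|\vartheta-W\|\le(1+C\kappa)r\}.
\end{equation}
The mutual information between $W$ and $X$ may grow linearly with the
dimension, yet it does not appear in \eqref{eq:intro}. Since there is no
additive error and no loss in the exponent, the inequality is informative both
for probabilities near one and for exponentially small ones. Every such law can
thus serve as a reference in the metaconverse.

\subsection{Contributions}
\begin{enumerate}
\item We prove \eqref{eq:intro} and the resulting metaconverse
(Theorem~\ref{thm:main}), which contains \eqref{eq:old}. The factor $1+C\kappa$
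is optimal for every $\kappa$, apart from the value of $C$
(Proposition~\ref{prop:optimal}).

\item We derive Sibson and Maximal Leakage bounds in which the Lipschitz part
of the data is left out of the information term (Corollary~\ref{cor:sibson}),
and a prior-free bound that needs only pairwise divergences
(Corollary~\ref{cor:priorfree}).

\item We give a matching upper bound for Lipschitz models with a subgaussian
estimator. It holds for all norms and all $\delta\in(0,1)$ at once
(Theorem~\ref{thm:twosided}).

\item We prove that the improvement survives optimisation over the prior. In
Gaussian location models, product references cannot certify more than a
Sudakov-type entropy bound plus a two-point term
(Theorem~\ref{thm:barrier}). This loses an unbounded factor, and can miss a
strong converse that Theorem~\ref{thm:main} detects
(Example~\ref{ex:separation}).
\end{enumerate}
The last two items bear on the question, raised in \cite[Section~5]{Esposito},
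of when such converses are sharp up to constants.

\subsection{Related work}

\paragraph{Testing metaconverses.}
The metaconverse of Polyanskiy et al.\ \cite{PPV} already allows an arbitrary
auxiliary channel. Vazquez-Vilar et al.\ \cite[Theorem~2]{VV} observed that,
with unrestricted joint references, it is exact for the choice $Q=P$. Such
bounds can be used only when the success probability under the reference can be
controlled, and that control is our contribution. Small-ball forms appear in
Kostina and Verd\'u \cite{KV}, who also free the reference prior, and in Xu and
Raginsky \cite{XR}, who allow conditionally independent references. The closest
work is \cite{Esposito}. Extensions of Fano's method to interactive and private
problems are given in \cite{ChenEtAl,Bongole}.

\paragraph{General norms.}
In Gaussian models, Anderson's inequality \cite{Anderson} yields exact minimax
quantiles; see \cite{ElHanchi}. For mean estimation in a general norm, Lugosi
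and Mendelson \cite{LM} gave an entropy lower bound. Depersin and Lecu\'e
\cite{DL} pointed out that it can be loose and replaced it by the Gaussian mean
width. These results concern Gaussian observations. Ours require only upper
bounds on pairwise divergences, and Theorem~\ref{thm:barrier} shows that the
entropy gap is intrinsic to \eqref{eq:old}.

\paragraph{Score-based bounds.}
The van Trees inequality \cite{GL} and its $L_p$ versions \cite{CO,Young} also
use local information, through an integration by parts that we borrow. They
bound moments of the loss. A large moment is compatible with success
probability near one, so such a bound does not by itself give a strong
converse.

\paragraph{Gaussian comparison.}
We rely on Talagrand's subgaussian comparison theorem \cite{Talagrand}, in the
convex-order form that van Handel \cite{vH} derived using an idea of Liu
\cite{Liu}, and on inequalities of Pr\'ekopa \cite{Prekopa} and Maurey
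\cite{Maurey}. Our interpolation absorbs an entropy term by varying an $L^p$
exponent, a device due to Gross \cite{Gross}.

\section{Preliminaries}

\subsection{Minimax quantile risk}
Let $\Theta$ be a subset of a separable normed space $(\B,\|\cdot\|)$, and let
$\ell(\vartheta,\theta)=g(\|\vartheta-\theta\|)$ with
$g:[0,\infty)\to[0,\infty)$ non-decreasing. Every separable pseudo-metric space
embeds isometrically in such a $\B$ once points at distance zero are
identified. For each $\theta$, the law of $X$ belongs to a class
$\mathcal P_\theta$; we write $P_\theta$ when it is unique. Estimators take
values in $\Theta$ and may use an independent randomiser. In lower bounds we
regard the randomiser as part of $X$.

\begin{definition}[Minimax quantiles \cite{MVS}]
For $\delta\in(0,1)$, with suprema over $\theta\in\Theta$ and
$P\in\mathcal P_\theta$, let
\begin{align*}
\cM(\delta)&:=\inf_{\that}\sup_{\theta,P}\,
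\inf\bigl\{r\ge0:P\{\ell(\that,\theta)>r\}\le\delta\bigr\},\\
\cM_-(\delta)&:=\inf\Bigl\{r\ge0:\inf_{\that}\sup_{\theta,P}
P\{\ell(\that,\theta)>r\}\le\delta\Bigr\}.
\end{align*}
\end{definition}
One has $\cM(\delta)\ge\cM_-(\delta)$ \cite[Theorem~4]{MVS}. When the loss is
the norm itself, we also use the minimax success probability
\[
S^\star(r):=\sup_{\that}\inf_{\theta\in\Theta}P_\theta\{\|\that-\theta\|\le r\}.
\]
Throughout, $|\cdot|$ is the Euclidean norm, $Z,Z',\dots$ are independent
standard Gaussian vectors, and $\varphi$ is their density. A random vector $Y$
is \emph{$\sigma$-subgaussian} if
$\E e^{\langle v,Y\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v$.

\subsection{Information measures}
The inverse Neyman--Pearson function is
\[
\beta_\circ(P,Q)^{-1}(u):=\sup\{\E_P\phi:0\le\phi\le1,\ \E_Q\phi\le u\}.
\]
For $\alpha>1$, let
$D_\alpha(P\|Q):=(\alpha-1)^{-1}\log\E_Q(\mathrm dP/\mathrm dQ)^\alpha$ if
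$P\ll Q$, and $D_\alpha(P\|Q):=\infty$ otherwise. Sibson information is
$I_\alpha(V,X):=\inf_{Q_X}D_\alpha(P_{VX}\|P_VQ_X)$. Its limit as
$\alpha\to\infty$ is the Maximal Leakage $\mathcal L(V\to X)$.

\begin{definition}[Lipschitz channel]
A channel $(Q_z)$ indexed by a subset of $\R^m$ is \emph{$\kappa$-Lipschitz} if
\[
D_\alpha(Q_z\|Q_{z'})\le\tfrac12\alpha\kappa^2|z-z'|^2
\qquad\text{for all }z,z'\text{ and all }\alpha>1.
\]
\end{definition}
This is a metric version of the condition defining concentrated differential
privacy \cite{BS}. It is preserved by data processing, and the following
standard criterion is often the easiest way to check it.

\begin{lemma}\label{lem:criterion}
Let the $Q_z$ be mutually absolutely continuous. Suppose that, for all $z,z'$,
the variable $\Xi=\log(\mathrm dQ_z/\mathrm dQ_{z'})$ is
$\kappa|z-z'|$-subgaussian under $Q_z$ after centring. Then $(Q_z)$ is
$\kappa$-Lipschitz.
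\end{lemma}
\begin{proof}
Put $v=\kappa^2|z-z'|^2/2$. From $1=\E e^{-\Xi}\le e^{v-\E\Xi}$ we get
$\E\Xi\le v$. Hence
$\log\E e^{(\alpha-1)\Xi}\le(\alpha-1)v+(\alpha-1)^2v=\alpha(\alpha-1)v$.
\end{proof}

\begin{definition}[Reference law and dilated small-ball function]
A \emph{$\kappa$-reference} is a joint law $Q=Q_{WX}$ together with a
representation
\[
W=V+AZ,\qquad Z\sim\mathcal N(0,I_m),\qquad X\mid Z=z\sim Q_z.
\]
Here $A:\R^m\to\B$ is linear, $(Q_z)_{z\in\R^m}$ is $\kappa$-Lipschitz, and $V$
is any random element of $\B$ independent of $(Z,X)$. With
$\Theta_A:=\Theta+A\R^m$ and $\Lambda\ge1$, set
\[
L_Q(\rho;\Lambda):=\sup_{\vartheta\in\Theta_A}
Q_W\bigl\{g(\|\vartheta-W\|/\Lambda)<\rho\bigr\}.
\]
\end{definition}
The function $L_Q$ does not involve the channel. The reference prior $Q_W$ need
not be supported on $\Theta$.

\subsection{Gaussian inequalities}
We use three known results.
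\begin{enumerate}[label=(G\arabic*)]
\item\label{G1} Marginals of log-concave functions are log-concave
\cite{Prekopa}.
\item\label{G2} If $f_1,f_2:\R^m\to[0,\infty)$ are measurable and
$f_1(x)\le f_2(y)+|x-y|^2/4$ for all $x,y$, then
$\E e^{f_1(Z)}\,\E e^{-f_2(Z)}\le1$ \cite{Maurey}.
\item\label{G3} There is a universal constant $c_0$ such that
$\E f(Y)\le\E f(c_0\sigma Z)$ for every $\sigma$-subgaussian $Y$ in $\R^m$ and
every convex $f:\R^m\to\R$ \cite[Theorem~1.1]{vH}.
\end{enumerate}
From now on, $C:=77c_0$.

\section{Main Results}\label{sec:main}

The results of this section are proved in Appendix~\ref{app:proofs}.

\begin{theorem}\label{thm:main}
For every $\kappa\ge0$, every $\kappa$-reference $Q$, every estimator $\that$
and every $\rho>0$,
\begin{equation}\label{eq:dilation}
Q_{WX}\{\ell(\that(X),W)<\rho\}\le L_Q(\rho;1+C\kappa).
\end{equation}
Therefore, for every prior $P_W$ and every channel $P_{X|W}$,
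\begin{equation}\label{eq:new}
P_{WX}\{\ell(\that(X),W)<\rho\}\le
\inf_{\kappa\ge0}\ \inf_{\kappa\text{-references }Q}
\beta_\circ(P_{WX},Q_{WX})^{-1}\bigl(L_Q(\rho;1+C\kappa)\bigr).
\end{equation}
If $P_{X|W=\theta}\in\mathcal P_\theta$ for all $\theta$ and the right-hand side
of \eqref{eq:new} is less than $1-\delta$, then
$\cM(\delta)\ge\cM_-(\delta)\ge\rho$.
\end{theorem}

\begin{remark}
The choice $A=0$, $V\sim P_W$, $Q_z=Q_X$ and $\kappa=0$ gives $Q_{WX}=P_WQ_X$
and $L_Q(\rho;1)=L_W(\rho)$. Thus \eqref{eq:new} is at least as strong as
\eqref{eq:old} for every prior. Only the reference has to be Lipschitz; nothing
is assumed about the true model.
\end{remark}

For a Gaussian prior observed through a Gaussian channel, the right dilation is
$\sqrt{1+\kappa^2}$. For general priors, a term linear in $\kappa$ is needed
even when $\kappa$ is small.

\begin{proposition}\label{prop:optimal}
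For each $\kappa>0$, inequality \eqref{eq:dilation} fails in general if
$1+C\kappa$ is replaced by any $\Lambda<1+\kappa/13$.
\end{proposition}

The relaxations in \cite{Esposito} use only an upper bound on the reference
probability of the success event, so each extends to $\kappa$-references. We
record the Sibson and Maximal Leakage forms.

\begin{corollary}\label{cor:sibson}
Let $\Theta=\B$, $W=V+AZ$ and $X=(X_1,X_2)$. Suppose that $(V,X_1)$ is
independent of $(Z,X_2)$ and that the channel from $Z$ to $X_2$ is
$\kappa$-Lipschitz. Put
$L:=\sup_\vartheta P_W\{g(\|\vartheta-W\|/(1+C\kappa))<\rho\}$. Then, for every
$\alpha>1$,
\[
P_{WX}\{\ell(\that(X),W)<\rho\}\le
\min\Bigl\{\bigl(L\,e^{I_\alpha(V,X_1)}\bigr)^{\frac{\alpha-1}{\alpha}},\
L\,e^{\mathcal L(V\to X_1)}\Bigr\}.
\]
\end{corollary}

When the model is itself Lipschitz, the information term disappears.

\begin{corollary}\label{cor:priorfree}
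Let $\Theta\subseteq\R^d$ be closed and convex, and let
$(P_\theta)_{\theta\in\Theta}$ be $\kappa$-Lipschitz. For every norm on $\R^d$,
every $\theta_0\in\R^d$, $t>0$ and $r\ge0$,
\[
\Pp\{\theta_0+tZ\in\Theta\}\,S^\star(r)\le
\Pp\bigl\{\|Z\|\le(t^{-1}+C\kappa)r\bigr\}.
\]
In particular, $S^\star(r)\le\Pp\{\|Z\|\le C\kappa r\}$ when $\Theta=\R^d$.
\end{corollary}

\section{Applications}

In this section the loss is an arbitrary norm on $\R^d$, and $q_\delta$ is
defined by $\Pp\{\|Z\|\le q_\delta\}=1-\delta$.

\subsection{Sharp quantiles: every norm and every confidence level}

\begin{theorem}\label{thm:twosided}
Let $\kappa,\sigma>0$ and let $(P_\theta)_{\theta\in\R^d}$ be
$\kappa$-Lipschitz. Suppose that some statistic $T$ makes $T-\theta$
$\sigma$-subgaussian under every $P_\theta$. Then, for every norm and every
$r>0$,
\begin{equation}\label{eq:curve}
\Pp\Bigl\{\|Z\|\le\frac{r}{6c_0\sigma}\Bigr\}\le S^\star(r)\le
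\Pp\{\|Z\|\le C\kappa r\}.
\end{equation}
Moreover, for every $\delta\in(0,1)$,
\[
\frac{q_\delta}{C\kappa}\le\cM_-(\delta)\le\cM(\delta)\le6c_0\sigma\,q_\delta .
\]
The achievability bounds are met by one randomised estimator that depends on
neither the norm nor $\delta$.
\end{theorem}

\begin{proof}
The converse bounds follow from Corollary~\ref{cor:priorfree}. For
achievability, take $\that=T+2c_0\sigma Z'$ with $Z'$ independent of the data.
Put $Y=(T-\theta)/(2c_0\sigma)$ and $F(x,u)=\Pp\{\|x+Z\|\le u\}$. Jensen's
inequality and Lemma~\ref{lem:psi}(d) give
\[
P_\theta\{\|\that-\theta\|\le6c_0\sigma u\}=\E F(Y,3u)
\ge\frac1{\E[1/F(Y,3u)]}\ge F(0,u).
\]
Take $u=r/(6c_0\sigma)$ and $u=q_\delta$ in turn.
\end{proof}

\begin{example}[Regression with irregular noise]
Let $X=M\theta+N$, where $M$ has full column rank. Let the $N_i$ be independent
with densities proportional to $\exp\{-x^2/2-h_i(x)\}$, where each $h_i$ is
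$1$-Lipschitz. These densities need not be symmetric, unimodal or
differentiable. They are bounded by a universal multiple of $e^{-x^2/2+|x|}$,
so $N_i-\E N_i$ is $\sigma_0$-subgaussian for a universal $\sigma_0$.

With $u=M(\theta-\theta')$, the log-likelihood ratio under $P_\theta$ is
\[
\sum_i\bigl\{u_iN_i+u_i^2/2+h_i(N_i+u_i)-h_i(N_i)\bigr\}.
\]
By Hoeffding's lemma it is $(\sigma_0+1)|u|$-subgaussian after centring. Hence
the model is $(\sigma_0+1)$-Lipschitz in the parameter $(M^\top M)^{1/2}\theta$.
In this parameter, least squares applied to $X-\E N$ has $\sigma_0$-subgaussian
error. So, up to universal constants, $\cM(\delta)$ is the $(1-\delta)$-quantile
of $\|(M^\top M)^{-1/2}Z\|$, for every design, norm and $\delta\in(0,1)$.

The converse needs much less. By Lemma~\ref{lem:criterion},
$\cM_-(\delta)\ge q_\delta/C$ whenever $X=f(\theta)+N$, the map $f$ is
$1$-Lipschitz for the Euclidean norms, and the $N_i$ are independent with
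$1$-Lipschitz log-densities. This includes standard Laplace and Cauchy noise.
\end{example}

\begin{example}[Binary and count data]
Let $\Theta=[1/4,3/4]^d$, and observe $n$ independent
$\operatorname{Bernoulli}(\theta_i)$ variables for each $i$. The log-odds
function is $16/3$-Lipschitz on $[1/4,3/4]$. By Hoeffding's lemma, the model is
therefore $3\sqrt n$-Lipschitz, and the sample mean has
$1/(2\sqrt n)$-subgaussian error. Suppose that $\omega:=1-2de^{-n/32}>0$. Apply
Corollary~\ref{cor:priorfree} at the centre of $\Theta$ with $t=n^{-1/2}$.
Replace the estimator of Theorem~\ref{thm:twosided} by a $\|\cdot\|$-nearest
point of $\Theta$, which at most doubles its loss. This gives
\[
\Pp\{\|Z\|\le\sqrt n\,r/(6c_0)\}\le S^\star(r)\le
\omega^{-1}\Pp\{\|Z\|\le(1+3C)\sqrt n\,r\}.
\]
Thus a sample size of order $\log d$ suffices for the Gaussian success curve to
appear in every norm.

Independent $\operatorname{Pois}(n\theta_i)$ counts do not form a Lipschitz
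channel, but they are close to one. Write them as
$\operatorname{Bin}(N_i,\theta_i)$ with $N_i\sim\operatorname{Pois}(n)$, and
replace $N_i$ by $N_i\wedge2n$. The resulting reference channel is
$3\sqrt{2n}$-Lipschitz by data processing. By the Chernoff bound, it is within
$d(e/4)^n$ of the model in total variation. Hence, for Poisson counts,
\[
S^\star(r)\le\omega^{-1}\Pp\{\|Z\|\le(1+5C)\sqrt n\,r\}+d(e/4)^n .
\]
\end{example}

\subsection{Strict separation: the limits of product references}

We now show that no prior allows \eqref{eq:old} to give \eqref{eq:curve} in
general, even for Gaussian observations. Let $N(u)$ be the least number of
closed $\|\cdot\|$-balls of radius $u$ needed to cover the Euclidean unit ball,
and put
\[
\mathsf s:=\sup_{u>0}u\sqrt{\log N(u)},\qquad
\mathsf b:=\max_{|x|\le1}\|x\|.
\]

\begin{theorem}\label{thm:barrier}
Let $P_\theta=\mathcal N(\theta,I_d)$ for $\theta\in\R^d$, and let
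$\rho>4\mathsf s$. For all distributions $P_W$, $Q_W$ and $Q_X$, writing
$L=\sup_\vartheta Q_W\{\|\vartheta-W\|<\rho\}$, one has
\[
\beta_\circ(P_{WX},Q_WQ_X)^{-1}(L)\ge1-2e^{-\rho^2/(32\mathsf b^2)}.
\]
Hence neither \eqref{eq:old} nor any of its relaxations gives a lower bound on
$\cM(\delta)$ larger than
$\max\{4\mathsf s,\ \mathsf b\sqrt{32\log(2/\delta)}\}$.
\end{theorem}

The proof builds a test from the likelihood rank of the true parameter, in the
spirit of the list-decoding and pairwise-error readings of the metaconverse
\cite{KV,EF}.

\begin{proof}
Fix $r\in[4\mathsf s,\rho)$, and put $t_0=r/\mathsf b$ and
$\gamma=e^{-t_0^2/32}$. Every closed $\|\cdot\|$-ball of radius $r$ has
$Q_W$-mass at most $L$, and $L>0$. Therefore, for all $\theta$ and $t>0$,
\begin{equation}\label{eq:mass}
Q_W\{|W-\theta|\le t_0\}\le L,\qquad
Q_W\{|W-\theta|\le t\}\le N(r/t)L\le e^{t^2/16}L.
\end{equation}
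Define the rank $R(w,x):=Q_W\{w':|x-w'|\le|x-w|\}$. By \eqref{eq:mass},
$R(\theta,X)\le L+R'$, where $R'$ is the contribution of the points $w'$ with
$|w'-\theta|>t_0$. For such a point,
$P_\theta\{|X-w'|\le|X-\theta|\}\le\frac12e^{-|w'-\theta|^2/8}$. Fubini's
theorem and \eqref{eq:mass} give
\[
\E_\theta R'\le\frac12\int_{t_0}^\infty\frac t4\,e^{-t^2/8}\,e^{t^2/16}L\dd t
=\gamma^2L.
\]
By Markov's inequality, $P_\theta\{R(\theta,X)\le(1+\gamma)L\}\ge1-\gamma$ for
every $\theta$.

Let $\phi(w,x)=(1+\gamma)^{-1}\mathbf 1\{R(w,x)\le(1+\gamma)L\}$. For fixed $x$
and $W\sim Q_W$, the variable $R(W,x)$ is the distribution function of $|x-W|$
evaluated at $|x-W|$. Thus $Q_W\{R(W,x)\le u\}\le u$ for all $u\ge0$, and so
$\E_{Q_WQ_X}\phi\le L$. On the other hand,
$\E_{P_{WX}}\phi\ge(1-\gamma)/(1+\gamma)\ge1-2\gamma$. Let $r\uparrow\rho$.
\end{proof}

\begin{example}[An unbounded gap]\label{ex:separation}
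Let $\|x\|=\sum_{i=1}^d|x_i|/i$, so that $\mathsf b^2<2$. We first check that
$\mathsf s<6$; estimates of this kind for diagonal operators go back to
\cite{Carl}. Fix an integer $n\ge1$ and a point $x$ with $|x|\le1$. For
$i\le n$, round $x_i/i$ towards zero to a multiple $j_in^{-3/2}$ of $n^{-3/2}$,
and set the other coordinates to zero. This moves $x$ by at most
\[
n^{-1/2}+\Bigl(\sum_{i>n}i^{-2}\Bigr)^{1/2}\le2n^{-1/2}
\]
in norm. The integers $j_i$ satisfy
$\sum_{i\le n}(i/n)|j_i|\le\sqrt n\sum_{i\le n}|x_i|\le n$. The number of such
integer vectors is at most
\[
e^n\prod_{i\le n}\sum_{j\in\mathbb Z}e^{-i|j|/n}
\le e^n\prod_{i\le n}\frac{3n}{i}\le(3e^2)^n\le e^{4n}.
\]
For $u<2$, the choice $n=\lceil4/u^2\rceil\le8/u^2$ gives
$u^2\log N(u)\le32$. For $u\ge2$ we have $N(u)=1$. Thus $\mathsf s<6$.

By Theorem~\ref{thm:barrier}, the best lower bound available from
\eqref{eq:old} is at most $\max\{24,8\sqrt{\log(2/\delta)}\}$ in every
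dimension. Theorem~\ref{thm:main} gives $q_\delta/C$. By Gaussian
concentration, $q_\delta=\sqrt{2/\pi}\,\log d+O_\delta(1)$.

The success probabilities are separated as well. Let $\rho_d=(\log d)/(4C)$. The
sum $\sum_{i>\lceil\sqrt d\rceil}|Z_i|/i$ has mean $(2\pi)^{-1/2}\log d+O(1)$
and is a $d^{-1/4}$-Lipschitz function of $Z$. For large $d$, Gaussian
concentration and Corollary~\ref{cor:priorfree} therefore give
\[
S^\star(\rho_d)\le\Pp\{\|Z\|\le\tfrac14\log d\}\le e^{-\sqrt d}.
\]
At the same threshold, the right-hand side of \eqref{eq:old} is at least
$1-2e^{-\rho_d^2/64}\to1$, uniformly over all priors. The Gaussian model serves
here only to compare the two methods, since Anderson's inequality solves it
exactly. Our strong converse holds for every $1$-Lipschitz model on $\R^d$.
\end{example}

\section{Conclusion}

A reference law need not make the parameter and the data independent for the
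small-ball function to control success. Lipschitz dependence on a Gaussian
component of the prior costs only a dimension-free dilation of the loss ball.
The resulting metaconverse contains \eqref{eq:old}, can exceed it by an
unbounded factor, and is sharp up to constants along the whole success curve
for the models of Theorem~\ref{thm:twosided}.

The gain relies on linear structure in the parameter space, and we do not claim
that \eqref{eq:new} is sharp for every model. We have not tried to optimise
$C$. It would be interesting to find its best value, and to know whether the
Gaussian component can be replaced by a uniform vector on the discrete cube.

\appendix
\section{Proofs}\label{app:proofs}

The idea behind \eqref{eq:dilation} is to exchange the observed vector $Z$
gradually for a fresh Gaussian vector that the estimator has not seen. The
exchange creates an error involving the score of the channel. We cancel this
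error by enlarging the ball and raising an $L^p$ exponent.

Let $K\subseteq\R^m$ be closed, convex and symmetric, with nonempty interior.
For $x\in\R^m$ and $r>0$, put
\[
F(x,r):=\Pp\{x+Z\in rK\},\qquad\psi:=-\log F.
\]
The operators $\nabla$ and $\Delta$ act on $x$.

\begin{lemma}\label{lem:psi}
The following statements hold.
\begin{enumerate}[label=(\alph*)]
\item $\psi$ is smooth, jointly convex in $(x,r)$ and even in $x$. In
particular, $\psi(x,r)\ge\psi(0,r)$.
\item $0\preceq\nabla^2\psi\preceq I$. Moreover,
$|\nabla\psi|^2\le\langle x,\nabla\psi\rangle\le|x|^2$ and
$\psi(x,r)\le\psi(0,r)+|x|^2/2$.
\item $\Delta F/F=\langle x,\nabla\psi\rangle+r\,\partial_r\psi$.
\item If $Y$ is $1/(2c_0)$-subgaussian, then
$\E e^{\psi(Y,3r)}\le e^{\psi(0,r)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The formula $F=r^m\int_K\varphi(ru-x)\dd u$ shows that $F$ is smooth,
positive and even in $x$. The function
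$\mathbf 1\{u\in rK\}\varphi(u-x)$ is log-concave in $(u,x,r)$, so $\psi$ is
convex by \ref{G1}.

(b) The function
$|x|^2/2-\psi=\log\int_{rK}e^{\langle x,u\rangle}\varphi(u)\dd u$ is convex in
$x$, which gives the Hessian bounds. Since $\nabla\psi(0,r)=0$, we have
$\nabla\psi(x,r)=Bx$ with $B=\int_0^1\nabla^2\psi(ux,r)\dd u$. The remaining
claims follow from $B^2\preceq B\preceq I$ and Taylor's formula.

(c) The function $F(x/\sqrt t,r/\sqrt t)=\Pp\{x+\sqrt tZ\in rK\}$ solves the
heat equation $\partial_t=\frac12\Delta$. At $t=1$ this reads
$\Delta F=-\langle x,\nabla F\rangle-r\,\partial_rF$.

(d) Put $r'=\sqrt2\,r$. Let $\bar y$ be the Euclidean projection of $y$ onto
$r'K$, and let $h(y)=|y-\bar y|$. For $u\in r'K$ we have
$|u-y|^2\ge|u-\bar y|^2+h(y)^2$. Hence
\[
F(y,r')\le e^{-h(y)^2/2}F(\bar y,r')\le e^{-h(y)^2/2}F(0,r').
\]
Since $\E F(Z,r')=F(0,r)$, it follows that
$\E e^{-h(Z)^2/2}\ge F(0,r)/F(0,r')$. As $h$ is $1$-Lipschitz, the
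Cauchy--Schwarz inequality gives $h(x)^2/6\le h(y)^2/2+|x-y|^2/4$. By \ref{G2},
\begin{equation}\label{eq:dist}
\E e^{h(Z)^2/6}\le F(0,r')/F(0,r).
\end{equation}
Next, $r'K+\bar y/2\subseteq\frac32r'K\subseteq3rK$. Together with (b), this
yields
\[
F(y/2,3r)\ge F\bigl((y-\bar y)/2,r'\bigr)\ge e^{-h(y)^2/8}F(0,r').
\]
Combining this with \eqref{eq:dist} gives $\E e^{\psi(Z/2,3r)}\le1/F(0,r)$.
Finally, apply \ref{G3} to the convex function $e^{\psi(\cdot,3r)}$.
\end{proof}

The next proposition is the main step.

\begin{proposition}\label{prop:core}
Let $\eps:=2c_0\kappa\in(0,1/\pi]$ and $\Lambda:=e^{5\pi\eps/2}$. There is a
number $\eta\ge1$, depending only on $\eps$, with the following property. Let
$V$ and $\that$ take finitely many values in $\R^m$. Suppose that the channel
from $Z$ to $\that$ is $\kappa$-Lipschitz and that $V$ is independent of
$(Z,\that)$. Then
\[
\Pp\{V+Z-\that\in K\}\le\bigl(\E\,\Gamma(\that)^2\bigr)^{1/2},
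\qquad\Gamma(a):=\Pp\{V+\eta Z-a\in\Lambda K\}.
\]
\end{proposition}

\begin{proof}
\emph{Step 1: the score is subgaussian.}
Let $w_a(z)=\Pp\{\that=a\mid Z=z\}$. These laws are mutually absolutely
continuous, so we may discard null values $a$ and assume that $w_a>0$
everywhere. By Pinsker's inequality, each $w_a$ is Lipschitz, hence
differentiable almost everywhere with bounded gradient. The R\'enyi bound of
order $1/h$, for $h\in(0,1)$, gives
\[
\sum_aw_a(z)\Bigl(\frac{w_a(z+hv)}{w_a(z)}\Bigr)^{1/h}\le e^{\kappa^2|v|^2/2}.
\]
Let $h\downarrow0$ at a point $z$ of differentiability, and then average over
$z$. This shows that $\zeta:=\nabla\log w_{\that}(Z)$ is $\kappa$-subgaussian.
Thus $Y:=-\zeta/\eps$ is $1/(2c_0)$-subgaussian.

\medskip\noindent
\emph{Step 2: the interpolation.}
For $t\ge0$, define
\[
p(t)=\frac1{1-\eps\arccot t},\qquad
k(t)=\frac1{1+\eps t+pt^2},\qquad
\mu(t)=k\,(pt+\eps).
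\]
Then $1\le p\le2$, $(p-1)t\le2\eps$, $k\le(1+t^2)^{-1}$ and $k+t\mu=1$. Define
also
\begin{align*}
b(t)&=\sqrt{1+t^2}\,
\exp\Bigl\{-\int_t^\infty\Bigl(\mu(u)-\frac u{1+u^2}\Bigr)\dd u\Bigr\},\\
s(t)&=b(t)\exp\Bigl\{\int_t^\infty k(u)\bigl((p(u)-1)u+3\eps\bigr)\dd u\Bigr\}.
\end{align*}
The first integrand is continuous on $[0,\infty)$ and equals
$u^{-1}\{(1+u^2)^{-1}-k(u)\}$ for $u>0$. It is therefore nonnegative and
integrable. The second lies between $0$ and $5\eps/(1+u^2)$. Consequently,
$\eta:=1/b(0)\ge1$ and $s(0)/b(0)\le\Lambda$, while $b/t$, $s/t$ and $p$ tend to
$1$ as $t\to\infty$. Differentiation gives
\begin{equation}\label{eq:odes}
\frac{p'}{p^2}=-\frac\eps{1+t^2}\le-\eps k,\qquad
\frac{b'}b=\mu,\qquad\frac{s'}s=k\,(t-2\eps).
\end{equation}
Write $\E_V$ for expectation over $V$ alone, and set
\[
\xi=b\,(V-\that)+tZ,\qquad H=\E_VF(\xi,s),\qquad J(t)=\frac1p\log\E H^p.
\]
At $t=0$ we have $H\le\Gamma(\that)$, so
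$e^{J(0)}\le(\E\,\Gamma(\that)^2)^{1/2}$. As $t\to\infty$,
$F(\xi,s)\to\mathbf 1\{V+Z-\that\in K\}$ unless $V+Z-\that\in\partial K$. This
exception has probability zero, because $V-\that$ takes finitely many values.
Thus $e^{J(t)}\to\Pp\{V+Z-\that\in K\}$. It remains to prove that $J'\le0$.

\medskip\noindent
\emph{Step 3: the derivative.}
Below, $F$, $\psi$ and their derivatives are evaluated at $(\xi,s)$ unless
other arguments are shown. By Lemma~\ref{lem:psi}(b),(c) and the identity
$\Delta F/F=|\nabla\psi|^2-\Delta\psi$, each of $\psi$, $\nabla\psi$,
$\Delta F/F$ and $\partial_r\psi$ is $O(1+|Z|^2)$, locally uniformly in $t$.
This justifies the differentiation and the integration by parts that follow.

Let $\Et$ be expectation under the law of $(V,Z,\that)$ reweighted by the
probability density $H^{p-1}F/\E H^p$. Put
\[
D=\Et\log\frac{H^p}{\E H^p},\qquad
T_1=\Et\langle\xi,\nabla\psi\rangle,\qquad
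T_2=-\Et[s\,\partial_r\psi].
\]
The reweighted marginal of $(Z,\that)$ has density $H^p/\E H^p$ with respect to
the original one. So $D$ is a relative entropy, and $D\ge0$. Since
$\mathrm d\xi/\mathrm dt=\mu(\xi-tZ)+Z=\mu\xi+kZ$, we obtain from
\eqref{eq:odes} that
\begin{equation}\label{eq:Jprime}
J'=\frac{p'}{p^2}D-\Et\,\frac{\mathrm d}{\mathrm dt}\psi(\xi,s)
\le-\eps kD-\mu T_1+k(t-2\eps)T_2-k\,\Et\langle Z,\nabla\psi\rangle.
\end{equation}

For each value $a$ of $\that$, consider the vector field
$G_a(z)=H^{p-1}\E_V\nabla F$, evaluated at $(Z,\that)=(z,a)$. Its divergence in
$z$ is
\[
\diver G_a=tH^{p-1}\E_V\Delta F+t(p-1)H^{p-2}|\E_V\nabla F|^2.
\]
By the Cauchy--Schwarz inequality and Lemma~\ref{lem:psi}(b),
\[
|\E_V\nabla F|^2\le H\,\E_V[F|\nabla\psi|^2]
\le H\,\E_V[F\langle\xi,\nabla\psi\rangle].
\]
Gaussian integration by parts gives
\[
\int\langle z,G_a\rangle w_a\varphi\dd z
=\int\bigl(\diver G_a+\langle\nabla\log w_a,G_a\rangle\bigr)w_a\varphi\dd z.
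\]
Sum over $a$, divide by $\E H^p$, and use Lemma~\ref{lem:psi}(c). Since
$\nabla F=-F\nabla\psi$ and $\zeta=-\eps Y$, the result is
\begin{equation}\label{eq:ibp}
-\Et\langle Z,\nabla\psi\rangle
\le t(T_1-T_2)+t(p-1)T_1+\eps\,\Et\langle Y,\nabla\psi\rangle.
\end{equation}

\medskip\noindent
\emph{Step 4: absorbing the score.}
By Lemma~\ref{lem:psi}(a), the graph of $\psi$ lies above its tangent plane at
$(\xi,s)$, and $\psi(\xi,s)\ge\psi(0,s)$. Hence
\[
\psi(Y,3s)\ge\psi(0,s)+\langle Y-\xi,\nabla\psi\rangle+2s\,\partial_r\psi.
\]
The vector $Y$ is a function of $(Z,\that)$ only. The Donsker--Varadhan
inequality and Lemma~\ref{lem:psi}(d) therefore give
\[
\Et\,\psi(Y,3s)\le D+\log\E e^{\psi(Y,3s)}\le D+\psi(0,s).
\]
The last two displays imply
\begin{equation}\label{eq:score}
\Et\langle Y,\nabla\psi\rangle\le D+T_1+2T_2.
\end{equation}
Inserting \eqref{eq:ibp} and \eqref{eq:score} into \eqref{eq:Jprime}, we find
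\[
J'\le(-\eps k+\eps k)D+\bigl(-\mu+k(pt+\eps)\bigr)T_1
+k\,(t-2\eps-t+2\eps)T_2=0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\kappa=0$, then $X$ is independent of $W$, and \eqref{eq:dilation} follows
by conditioning on $X$. Let $\kappa>0$ and $\eps=2c_0\kappa$. We prove
\eqref{eq:dilation} for all estimators with values in $\Theta_A$. Put
$I=\{u\ge0:g(u)<\rho\}$. We may assume that $I$ is nonempty, so that it is an
interval containing $0$.

\medskip\noindent
\emph{Case $\eps\le1/\pi$.}
Take $\Lambda$ and $\eta$ from Proposition~\ref{prop:core}, and let
$\Gamma_r(a)=\Pp\{\|V+\eta AZ-a\|\le\Lambda r\}$. We claim that, for $r\ge0$,
\begin{equation}\label{eq:general}
Q_{WX}\{\|W-\that\|\le r\}^2\le\E\,\Gamma_r(\that)^2.
\end{equation}
By separability, there are measurable maps $\tau_n:\B\to\B$ with finite range
that converge pointwise to the identity. Choose a linear map
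$B_n:\R^{m_n}\to\B$ whose range contains that of $\tau_n$. Scale it so that
$\E\|B_nZ_n\|\le1/n$, where $Z_n$ is a standard Gaussian vector independent of
everything else. Put $A_n(z,z')=Az+B_nz'$.

By data processing, the channel from $(Z,Z_n)$ to $\tau_n(\that)$ is
$\kappa$-Lipschitz. Fix a preimage under $A_n$ of each value of $\tau_n$. For
$r'>r$, apply Proposition~\ref{prop:core} to the preimages of $\tau_n(V)$ and
$\tau_n(\that)$, with $K=\{u:\|A_nu\|\le r'\}$. This gives
\[
\Pp\{\|\tau_n(V)+AZ+B_nZ_n-\tau_n(\that)\|\le r'\}^2
\le\E\,\Gamma^{(n)}(\that)^2,
\]
where
$\Gamma^{(n)}(a)=\Pp\{\|\tau_n(V)+\eta AZ+\eta B_nZ_n-\tau_n(a)\|\le\Lambda r'\}$.
The norms in both expressions converge in probability. So the lower limit of
the left-hand side is at least $Q_{WX}\{\|W-\that\|\le r\}^2$, and
$\limsup_n\Gamma^{(n)}(a)\le\Gamma_{r'}(a)$ for each $a$. The reverse Fatou
lemma, followed by the limit $r'\downarrow r$, proves \eqref{eq:general}.

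The set $I$ is an increasing union of intervals $[0,r]$. Hence
\eqref{eq:general} gives
\[
Q_{WX}\{\|W-\that\|\in I\}
\le\sup_{a\in\Theta_A}\Pp\{\|V+\eta AZ-a\|\in\Lambda I\}.
\]
Since $\eta\ge1$, the vector $\eta Z$ has the law of
$Z+\sqrt{\eta^2-1}\,Z'$. Conditioning on $Z'$ only moves the centre $a$ within
$\Theta_A$. The right-hand side is therefore at most $L_Q(\rho;\Lambda)$. By
convexity of the exponential,
$\Lambda=e^{5\pi\eps/2}\le1+e^{5/2}\pi\eps\le1+C\kappa$.

\medskip\noindent
\emph{Case $\eps>1/\pi$.}
Put $\lambda=\pi\eps>1$, and write
$Z=Z'/\lambda+\sqrt{1-\lambda^{-2}}\,Z''$. Given $Z''$, the channel from $Z'$
to $X$ is $(\kappa/\lambda)$-Lipschitz. Apply the first case conditionally on
$Z''$, with the map $A/\lambda$ and the estimator
$\that-\sqrt{1-\lambda^{-2}}\,AZ''$. It gives
\begin{align*}
Q_{WX}\{\|W-\that\|\in I\}
&\le\sup_{a\in\Theta_A}\Pp\{\|V+AZ/\lambda-a\|\in e^{5/2}I\}\\
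&=\sup_{a\in\Theta_A}\Pp\{\|\lambda(V-a)+AZ\|\in\lambda e^{5/2}I\}.
\end{align*}
For fixed $w\in\B$, the function
$u\mapsto\Pp\{\|uw+AZ\|\in\lambda e^{5/2}I\}$ on $\R$ is even, and it is
log-concave by \ref{G1}. Its value at $u=\lambda$ is thus at most its value at
$u=1$. Taking $w=V-a$ bounds the last supremum by
$L_Q(\rho;\lambda e^{5/2})$. Since
$\lambda e^{5/2}=2\pi e^{5/2}c_0\kappa\le C\kappa$, this proves
\eqref{eq:dilation}.

\medskip
By \eqref{eq:dilation}, the indicator of the success event is an admissible
test in the definition of
$\beta_\circ(P_{WX},Q_{WX})^{-1}(L_Q(\rho;1+C\kappa))$. This proves
\eqref{eq:new}. Suppose that its right-hand side equals $u<1-\delta$. The
worst-case failure probability dominates the average one. So, for each
$r<\rho$, every estimator has
$\sup_{\theta,P}P\{\ell(\that,\theta)>r\}\ge1-u>\delta$. Hence
$\cM_-(\delta)\ge\rho$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:optimal}]
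Take $g(u)=u$. For $\kappa\ge1$, let $\Theta=\B=\R$, $W=Z$ and
$X=\kappa Z+Z'$. The posterior mean has error distribution
$\mathcal N(0,(1+\kappa^2)^{-1})$. Any valid factor therefore satisfies
$\Lambda\ge\sqrt{1+\kappa^2}\ge1+\kappa/13$.

For $\kappa<1$, let $\Theta=\B=\R^2$ with the maximum norm, and let $Az=(z,0)$.
Let $V=(0,0)$ with probability $1/3$, and $V=(\sqrt3Z',1)$ otherwise. Then $W$
lies on two parallel lines, and its density on each has maximum
$\varphi(0)/3$. Thus $L_Q(\rho;\Lambda)\le2\Lambda\rho\,\varphi(0)/3$ for small
$\rho$.

Let $X=\pm1$ with conditional probabilities
$\frac12(1\pm\frac\kappa2\cos Z)$. Their logarithms are $\kappa$-Lipschitz in
$Z$, so the channel is $\kappa$-Lipschitz by Hoeffding's lemma and
Lemma~\ref{lem:criterion}. Estimate $(0,0)$ if $X=1$ and $(0,1)$ otherwise.
Given $Z+\sqrt3Z'=0$, the variable $Z$ is $\mathcal N(0,3/4)$, and $\cos Z$ has
mean $e^{-3/8}$. As $\rho\downarrow0$, the success probability is therefore
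asymptotic to
\[
\frac{2\rho\,\varphi(0)}3
\Bigl\{\frac{1+\kappa/2}2+\frac{1-e^{-3/8}\kappa/2}2\Bigr\}.
\]
This forces $\Lambda\ge1+(1-e^{-3/8})\kappa/4\ge1+\kappa/13$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sibson}]
For any $Q_{X_1}$, the channel $Q_z=Q_{X_1}\otimes P_{X_2|Z=z}$ is
$\kappa$-Lipschitz. By \eqref{eq:dilation}, the success event has probability
at most $L$ under the corresponding reference. H\"older's inequality bounds its
true probability by $(L\exp D_\alpha(P_{WX}\|Q_{WX}))^{(\alpha-1)/\alpha}$. By
data processing,
$D_\alpha(P_{WX}\|Q_{WX})\le D_\alpha(P_{VX_1}\|P_VQ_{X_1})$. Minimising over
$Q_{X_1}$ gives the first bound, and letting $\alpha\to\infty$ gives the
second.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:priorfree}]
Let $\Pi$ be the Euclidean projection onto $\Theta$, which is $1$-Lipschitz.
Then $V=\theta_0$, $A=tI_d$ and $Q_z=P_{\Pi(\theta_0+tz)}$ define a
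$t\kappa$-reference. Apply \eqref{eq:dilation} with $g(u)=\mathbf 1\{u>r\}$ and
$\rho=1$. By Lemma~\ref{lem:psi}(a), the best centre is $\theta_0$, so
\[
Q_{WX}\{\|\that-W\|\le r\}\le\Pp\{t\|Z\|\le(1+Ct\kappa)r\}.
\]
The left-hand side is at least
$\Pp\{\theta_0+tZ\in\Theta\}\inf_{\theta\in\Theta}P_\theta\{\|\that-\theta\|\le r\}$.
Take the supremum over estimators. When $\Theta=\R^d$, let $t\to\infty$.
\end{proof}

\end{document}
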